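# Distributional Learning from Communication Protocols: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a cheap communication protocol for evaluating concepts yield an algorithm for learning them? The main theorem of Karchmer (ITCS 2024) asserts that it does, for most concepts drawn from a samplable distribution. We show that the printed statement is false if one-way permutations exist, for two independent reasons. It lets the example distribution depend on the target, and it assumes protocols only over product distributions.

We correct these two points and prove the resulting theorem in about a page. The corrected theorem retains arbitrary accuracy, unknown and arbitrary example distributions, and polynomial running time in the original parameters. The proof applies the protocol to the learner's own mistakes, and needs no hybrid argument, concentration inequality, or boosting. It covers the protocols that come from Nisan's natural proofs.

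## 1 Introduction

Carmosino et al. [CIKK16] showed that natural proofs [RR97] against sufficiently strong circuit classes give learning algorithms with membership queries. Their theorem does not cover Nisan's lower bound for majority-of-threshold circuits ($\mathsf{MAJ}\circ\mathsf{THR}$), which rests on a cheap randomized communication protocol [Nis93]. Karchmer [Kar24] proposed to extract a learner from the protocol itself, using only random examples.

Let $\phi:\{0,1\}^{s}\times\{0,1\}^n\to\{-1,1\}$ be an *evaluation rule*. We identify a concept with its representation $f$ and write $f(x)=\phi(f,x)$. The target is drawn from a distribution $\mu$. As in Karchmer's algorithm, the learner can sample $\mu$ and evaluate $\phi$, and we let $t$ bound the time for either operation. His main theorem is the following.

> **Statement K** ([Kar24, Theorem 1.2]). If $\phi$ has a two-party protocol of cost $c$ and bias $\gamma$ over every product distribution, then $(\phi,\mu)$ is distributionally PAC-learnable in time $\mathrm{poly}(n,s,t,2^c,\gamma^{-1},\varepsilon^{-1},\delta^{-1},\eta^{-1})$.

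The argument in [Kar24] has five stages: a correlation bound, a hybrid argument, averaging, testing of candidate predictors, and boosting.

> **Question 1.** Does Statement K have a short, direct proof?

### 1.1 Our Contributions

We do not prove Statement K as printed, because it is false under a standard cryptographic assumption. This leads to a second question.

> **Question 2.** How much of Statement K is true, and how simply can that be proved?

#### 1.1.1 Distributional PAC-Learning

A learner receives independent examples $(x,f(x))$, where $x\sim\rho$ and $\rho$ is unknown. It outputs a circuit $h$. It *succeeds on* $(f,\rho)$ if, with probability at least $1-\delta$, its output satisfies $\Pr_{x\sim\rho}[h(x)\ne f(x)]\le\varepsilon$.

**Definition 1.1.** A learner for $(\phi,\mu)$ handles *adaptive* example distributions if, for all input parameters $\varepsilon,\delta,\eta\in(0,1)$,
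$$\Pr_{f\sim\mu}[\,\forall\rho:\text{ it succeeds on }(f,\rho)\,]\ge1-\eta .$$
It handles *oblivious* example distributions if instead
$$\forall\rho:\quad\Pr_{f\sim\mu}[\,\text{it succeeds on }(f,\rho)\,]\ge1-\eta .$$
It is *efficient* if it meets the time bound of Statement K. A *weak* learner need only achieve $\varepsilon=1/2-1/\mathrm{poly}(n,2^c,\gamma^{-1})$.

Statement K claims the adaptive guarantee. (In [Kar24, Definition 1.1], $\forall\rho$ is even inside the probability over the learner. Our counterexamples cover both placements.) The oblivious order of quantifiers is that of Nanashima's heuristic PAC model [Nan21].

**Theorem 1.1.** *Assume there is a one-way permutation secure against polynomial-size circuits. Then there are two evaluation rules with $s=\mathrm{poly}(n)$ for which the following hold, with $\mu$ uniform over representations.*

*(a) The first is computable in polynomial time, and has a protocol of cost $3$ and bias $1/4$ over every distribution. It has no polynomial-size learner for adaptive example distributions, not even a weak one.*

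*(b) The second has polynomial-size circuits, and has a protocol of cost $O(\log n)$ and bias $1/6$ over every product distribution. It has no polynomial-size learner with $\varepsilon=\delta=\eta=1/30$, even when $\rho$ is uniform.*

#### 1.1.2 Learning Algorithms from Communication Protocols

**Main Theorem.** Part (a) calls for a change in the order of quantifiers, and part (b) for the removal of the word "product." Neither change suffices alone. Together they do.

**Theorem 1.2.** *If $\phi$ has a protocol of cost $c$ and bias $\gamma$ over every distribution, then $(\phi,\mu)$ has an efficient learner for oblivious example distributions. The learner uses at most*
$$m=\left\lceil\left(\frac{2^c}{\gamma\,\varepsilon\,\delta\,\eta}\right)^4\right\rceil$$
*examples and at most $m$ samples from $\mu$.*

The hypothesis holds whenever $\phi$ has a randomized protocol of cost $c$ and bias $\gamma$. Every application in [Kar24] starts from such a protocol.

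**Weak learning.** The original hypothesis still gives a weak learner.

**Theorem 1.3.** *If $\phi$ has a protocol of cost $c$ and bias $\gamma$ over every product distribution, then $(\phi,\mu)$ has an efficient weak learner for oblivious example distributions, with $\varepsilon=\frac12-\frac12\gamma^24^{-c}$.*

Under the assumption of Theorem 1.1, this settles every combination.

| Protocols over | Oblivious, weak | Oblivious, any $\varepsilon$ | Adaptive, even weak |
|---|---|---|---|
| product distributions | yes (Theorem 1.3) | no (Theorem 1.1b) | no (Theorem 1.1a) |
| all distributions | yes | **yes (Theorem 1.2)** | no (Theorem 1.1a) |

### 1.2 Proof Overview of Theorem 1.2

Form a table whose rows are random concepts and whose columns are random inputs. Guess its entries in reading order, recording only the entries that were guessed wrongly. Whenever three recorded entries form a $2\times2$ submatrix with the current position, their product casts a vote. The guess is the majority vote.

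A new entry is recorded only when it contradicts the vote. Hence the signed count of fully recorded $2\times2$ submatrices never becomes positive. By Cauchy–Schwarz, the recorded entries then have a small sum on every rectangle. But some cheap protocol correlates with these entries, so there can only be few of them. Finally, the learner places the target and the test point at a random position of the table.

The full proof is in Sections 4.1 and 4.2, and is independent of Section 3.

### 1.3 Discussion

#### 1.3.1 Comparison with the Original Argument

The hybrid argument in [Kar24, Section 5.2] gives, for each fixed $\rho$, a prediction advantage on average over $f\sim\mu$. The proof then concludes that most $f$ enjoy an advantage for all $\rho$ at once. This step fails. Boosting relies on it, because a booster's reweighted distributions depend on $f$.

We keep two of Karchmer's ideas: the learner samples concepts of its own, and it predicts one corner of a $2\times2$ matrix by the product of the other three. Our use of Cauchy–Schwarz is the standard proof of the correlation bound [BNS92, CT93, Raz00]. The simplification comes from applying these ideas to the matrix of mistakes.

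#### 1.3.2 Other Related Work

Our voting rule is a variant of the matrix $p$-norm Perceptron of Cavallanti, Cesa-Bianchi and Gentile [CCG10], specialized to the Schatten 4-norm. Stopping an online predictor at a random time is a standard device [HW95]. Sharper bounds for online matrix prediction are known [HKS12, HPP16], and can be related to communication through the equivalence of margin and discrepancy [LS09]. That route uses matrix multiplicative weights, duality, and Grothendieck's inequality. We use none of these.

Theorem 1.3 adapts the statistical query (SQ) dimension arguments of [BFJ+94, She08]. Theorem 1.1(a) borrows the idea of placing a public key in the examples from Kearns and Valiant [KV94]. Theorem 1.1(b) is a cryptographic version of Sherstov's use of sparse matrices to separate product from nonproduct distributions [She10].

Karchmer and Malach [KM25] used an argument modeled on [Kar24] to bound average probabilistic dimension by SQ dimension. According to [CLW26], Mausberg [Mau26] has given counterexamples to that bound. That work concerns linear representations, whereas Theorem 1.1 rules out all efficient learners. We know of no earlier correction of Statement K.

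## 2 Preliminaries and Definitions

### 2.1 Two-Party Communication

Alice holds $f$ and Bob holds $x$. Both are computationally unbounded, and the last bit sent is the output. A deterministic protocol $P$ of cost $c$ partitions the input pairs, by transcript, into at most $2^c$ rectangles. On each rectangle $P$ is constant.

The protocol has *bias* $\gamma$ over a distribution on pairs $(f,x)$ if it is correct with probability at least $1/2+\gamma$. Equivalently, $\mathbb E[P(f,x)\phi(f,x)]\ge2\gamma$. If a randomized protocol has bias $\gamma$ on every input, then fixing its coins gives such a $P$ for any distribution. Our learners know $c$ and $\gamma$, but never see a protocol.

### 2.2 Commitments and Pseudorandom Functions

Only Section 3 uses the following standard facts [GGM86; Gol01, Sections 3.6 and 4.4.1]. A one-way permutation gives two polynomial-time primitives, both secure against polynomial-size circuits.

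- A *commitment* $\mathrm{Com}(k;r)\in\{0,1\}^\ell$ to a key $k\in\{0,1\}^\lambda$, where $\lambda\le\ell\le\mathrm{poly}(\lambda)$. Its value determines $k$. For random $r$, commitments to any two keys are indistinguishable.
- A *pseudorandom function* $F_k:\{0,1\}^{2\ell}\to\{-1,1\}$. For random $k$, oracle access to $F_k$ is indistinguishable from oracle access to a uniformly random function $R$.

The function remains pseudorandom given a commitment to its key:
$$(\mathrm{Com}(k),F_k)\approx(\mathrm{Com}(0^\lambda),F_k)\approx(\mathrm{Com}(0^\lambda),R)\approx(\mathrm{Com}(k),R).\tag{1}$$
The outer steps use the security of the commitment, with $k$ fixed as advice. The middle step uses pseudorandomness.

## 3 No General Implication from Protocols to Distributional PAC-Learning

### 3.1 Concepts with Public Names

Let $n=2\ell$, and let the rules be constant at input lengths not of this form. A representation is a pair $f=(k,r)$, and its *name* is $a=\mathrm{Com}(k;r)$. Given a predicate $M:\{0,1\}^\ell\times\{0,1\}^n\to\{0,1\}$ with polynomial-size circuits, define
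$$\phi_M(f,x)=\begin{cases}F_k(x)&\text{if }M(a,x)=1,\\ 1&\text{otherwise.}\end{cases}$$
An unbounded player who knows $a$ and $x$ can compute this value, since $a$ determines $k$. An efficient learner gains nothing from $a$.

**Lemma 3.1.** *Suppose $\rho_a$ can be sampled in polynomial time given $a$, and gives each point probability at most $2^{-\ell}$. Run a polynomial-size learner on a uniformly random $f$, with examples from $\rho_a$, and draw a fresh $x\sim\rho_a$. Over the whole experiment,*
$$\Pr[h(x)\neq f(x)]\ge\tfrac12\Pr[M(a,x)=1]-\mathrm{negl}(n).$$

*Proof.* A polynomial-size circuit can run this experiment given only $a$ and an oracle for $F_k$. By (1), replacing $F_k$ with $R$ changes the error probability negligibly. The point $x$ is absent from the examples except with negligible probability. If it is absent and $M(a,x)=1$, its label $R(x)$ is a fair coin independent of $h(x)$. ∎

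In contrast, a learner for adaptive distributions errs in this experiment with probability at most $\varepsilon+\delta+\eta$. This holds under either placement of $\forall\rho$ mentioned after Definition 1.1. It also holds for a learner for oblivious distributions if $\rho_a$ does not depend on $a$.

### 3.2 Proof of Theorem 1.1

*Proof of (a).* Let $M(a,x)=1$ exactly when the first half $a'$ of $x$ equals $a$.

Using public coins, Alice sends two random parities of $a$. If they match the same parities of $a'$, and $a'$ is a commitment to some key $k'$, then Bob outputs $F_{k'}(x)$. Otherwise he outputs $1$. This costs three bits. It never errs when $a'=a$, and errs with probability at most $1/4$ when $a'\ne a$.

Let $\rho_a$ be uniform over the strings whose first half is $a$. By Lemma 3.1, every polynomial-size learner errs with probability at least $1/2-\mathrm{negl}(n)$. A weak learner with $\varepsilon=1/2-1/p(n)$ for a polynomial $p$, run with $\delta=\eta=1/(4p(n))$, would contradict this. ∎

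*Proof of (b).* Let $K=200n$, and color $\{0,1\}^\ell\times\{0,1\}^n$ with four colors, uniformly and $K^2$-wise independently. For instance, take two output bits of a random polynomial of degree less than $K^2$ over $\mathbb F_{2^{\ell+n}}$. Every such coloring has a polynomial-size circuit.

By Hoeffding's inequality, a given color fills more than a third of a given $K\times K$ submatrix with probability at most $e^{-K^2/72}$. Since $4\cdot2^{2nK}e^{-K^2/72}<1$, we can fix a coloring in which this never happens. Let $M$ indicate the most likely color of $(a,x)$ when $f$ and $x$ are uniform and independent.

Then $\Pr[M(a,x)=1]\ge1/4$. By Lemma 3.1, every polynomial-size learner over the uniform distribution errs with probability at least $1/8-\mathrm{negl}(n)$. For large $n$ this exceeds $\varepsilon+\delta+\eta=1/10$.

It remains to give a protocol over an arbitrary product distribution. Under it, $a$ and $x$ are independent. Call a value of either one *heavy* if its probability exceeds $1/(3K)$, and *light* otherwise. Each side has fewer than $3K$ heavy values. If a player holds a heavy value, that player sends its index, and the other outputs the correct answer. If both values are light, they output $1$. The cost is $O(\log n)$.

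An error requires that both values be light and that $M(a,x)=1$. If either value is light with probability less than $1/3$, the error is below $1/3$. Otherwise, condition on both being light. They remain independent, and all their point probabilities are now at most $1/K$. Any such distribution is a mixture of uniform distributions on $K$-element sets. By the choice of coloring, $M(a,x)=1$ with conditional probability at most $1/3$. In both cases the bias is at least $1/6$. ∎

## 4 Main Theorem

### 4.1 Guessing the Entries of a Matrix

Let $Y\in\{-1,1\}^{m\times m}$. Going through the positions in reading order, define a vote $v_{ij}$, a guess $p_{ij}$, and a record $S_{ij}$ by
$$v_{ij}=\sum_{i'<i,\ j'<j}S_{i'j'}S_{i'j}S_{ij'},\qquad p_{ij}=\operatorname{sign}(v_{ij}),\qquad S_{ij}=\begin{cases}Y_{ij}&\text{if }p_{ij}\ne Y_{ij},\\0&\text{otherwise,}\end{cases}\tag{2}$$
where $\operatorname{sign}(0)=1$. By induction, $p_{ij}$ depends only on the upper-left $i\times j$ block of $Y$ with the corner $Y_{ij}$ omitted.

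**Lemma 4.1.** *For all $U,V\subseteq[m]$, we have $\big|\sum_{i\in U,\,j\in V}S_{ij}\big|\le2m^{7/4}$.*

*Proof.* By (2), $S_{ij}v_{ij}\le0$ at every position. Consider
$$Q=\sum_{i,i',j,j'\in[m]}S_{ij}S_{ij'}S_{i'j}S_{i'j'}=\sum_{j,j'\in[m]}\Big(\sum_{i\in[m]}S_{ij}S_{ij'}\Big)^2 .$$
The summand in the first expression is unchanged by swapping $i$ with $i'$, or $j$ with $j'$. So the terms with $i\ne i'$ and $j\ne j'$ add up to $4\sum_{i,j}S_{ij}v_{ij}\le0$. There are at most $2m^3$ other terms, each at most $1$. Hence $Q\le2m^3$. Two applications of Cauchy–Schwarz give
$$\Big(\sum_{i\in U}\sum_{j\in V}S_{ij}\Big)^4\le m^2\Big(\sum_{i\in[m]}\Big(\sum_{j\in V}S_{ij}\Big)^2\Big)^2=m^2\Big(\sum_{j,j'\in V}\sum_{i\in[m]}S_{ij}S_{ij'}\Big)^2\le m^4Q\le2m^7.\qquad∎$$

### 4.2 Proof of Theorem 1.2

Take $m$ as in the theorem. The learner does the following.

> 1. Choose $I,J\in[m]$ uniformly and independently.
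> 2. Sample $f_1,\dots,f_{I-1}\sim\mu$. Write $f_I$ for the unknown target $f$.
> 3. Draw labelled examples $(x_j,f(x_j))$ for $j=1,\dots,J-1$.
> 4. Output the hypothesis $h$ that, on input $x$, sets $x_J=x$, runs (2) on the $I\times J$ table $Y_{ij}=f_i(x_j)$, and returns $p_{IJ}$.

**Running time.** The first $I-1$ rows are computed using $\phi$. The labels supply the last row except for its corner, which is not needed. So $h$ uses at most $m^2$ evaluations of $\phi$ and $O(m^4)$ operations on $O(\log m)$-bit integers. The learner is therefore efficient.

**Every table has few mistakes.** Fix any $f_1,\dots,f_m$ and $x_1,\dots,x_m$, and run (2) on $Y_{ij}=f_i(x_j)$. Let $N$ be the number of wrong guesses, and suppose $N>0$. Choosing a wrongly guessed position $(i,j)$ uniformly defines a distribution on pairs $(f_i,x_j)$. Let $P$ be a protocol of cost $c$ and bias $\gamma$ over this distribution. It partitions $[m]\times[m]$ into at most $2^c$ rectangles, on each of which $P(f_i,x_j)$ is constant. By Lemma 4.1,
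$$2\gamma N\le\sum_{i,j}S_{ij}P(f_i,x_j)\le2^c\cdot2m^{7/4}.$$
Thus every table satisfies
$$\frac N{m^2}\le\frac{2^c}{\gamma\,m^{1/4}}\le\varepsilon\delta\eta .$$

**The learner guesses a random entry.** Fix $\rho$, and draw the target $f\sim\mu$ and an independent test point $x\sim\rho$. For the analysis, extend the learner's table to size $m\times m$ with fresh samples from $\mu$ and $\rho$. For every value of $(I,J)$, the rows and columns have the same joint distribution $\mu^m\times\rho^m$. So $(I,J)$ is independent of the table, and
$$\Pr[h(x)\ne f(x)]=\Pr[p_{IJ}\ne Y_{IJ}]=\mathbb E[N]/m^2\le\varepsilon\delta\eta .$$
By Markov's inequality, $h$ has error above $\varepsilon$ with probability at most $\delta\eta$, over the target and the run of the learner. By Markov's inequality again, the targets for which this has probability above $\delta$ have $\mu$-measure at most $\eta$. ∎

### 4.3 Weak Learning

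*Proof of Theorem 1.3.* Fix $\rho$ and write $\langle f,g\rangle=\mathbb E_{x\sim\rho}[f(x)g(x)]$. Put $\theta=2\gamma2^{-c}$ and $m=\lceil4/(\theta^2\delta\eta)\rceil$. Let $f_0\sim\mu$ be the target. The learner samples $f_1,\dots,f_m\sim\mu$ and outputs whichever of $\pm f_1,\dots,\pm f_m$ best fits its examples.

Call $i\in\{0,\dots,m\}$ *isolated* if $|\langle f_i,f_j\rangle|<\theta^2/2$ for all $j\ne i$. Suppose there are $d\ge1$ isolated indices. Apply the hypothesis to the product distribution of $(f_i,x)$, where $i$ is a uniform isolated index and $x\sim\rho$. Some rectangle $U\times V$ contributes at least $\theta$ to the protocol's correlation. By Cauchy–Schwarz,
$$\theta^2\le\mathbb E_{x\sim\rho}\Big[\Big(\frac1d\sum_{i\in U}f_i(x)\Big)^2\Big]\le\frac1d+\frac{\theta^2}2 .$$
Hence $d\le2/\theta^2$. By symmetry, index $0$ is isolated with probability at most $2/(\theta^2(m+1))\le\delta\eta/2$.

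By Hoeffding's inequality, $O(\theta^{-4}\log(m/(\delta\eta)))$ examples estimate every $\langle f_0,f_j\rangle$ to within $\theta^2/8$, except with probability $\delta\eta/2$. Outside these two bad events, the output has correlation at least $\theta^2/4$ with $f_0$. Its error is then at most $\frac12-\theta^2/8=\frac12-\frac12\gamma^24^{-c}$. The total failure probability is at most $\delta\eta$, and Markov's inequality finishes the proof as before. ∎

## 5 Learning from Nisan's Natural Proofs

Nisan [Nis93] proved that a $\mathsf{MAJ}\circ\mathsf{THR}$ circuit of size $\mathrm{poly}(n)$ has a public-coin protocol of cost $O(\log n)$ and bias $1/\mathrm{poly}(n)$, under every partition of its inputs. Theorem 1.2 therefore gives the following.

**Corollary 5.1.** *If $\phi$ has polynomial-size $\mathsf{MAJ}\circ\mathsf{THR}$ circuits, then $(\phi,\mu)$ is learnable in polynomial time for oblivious example distributions, given only black-box access to $\phi$ and to a sampler for $\mu$.*

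An *encoded-input weak PRF* is a keyed function that is indistinguishable from a random function on samples $\mathrm{enc}(r)$, where $r$ is uniform and the encoding does not use the key.

**Corollary 5.2.** *Suppose two independent encoded inputs collide with negligible probability. Then no polynomial-size $\mathsf{MAJ}\circ\mathsf{THR}$ circuit, taking the key and the encoded input, computes an encoded-input weak PRF.*

*Proof.* The input distribution does not depend on the key. So Corollary 5.1, with $\varepsilon=\delta=\eta=1/10$, predicts a fresh label with error at most $3/10$. For a random function the error is at least $1/2-\mathrm{negl}(n)$. ∎

Some condition on collisions is needed here. With a constant encoding, a single key bit is already a weak PRF.

Finally, our counterexamples do not refute the application to $\mathsf{MAJ}\circ\mathsf{THR}$ in [Kar24, Theorem 1.3]. If the learner is given the circuit, a classical argument yields even the worst-case guarantee.

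**Proposition 5.3.** *Given a $\mathsf{MAJ}\circ\mathsf{THR}$ circuit for $\phi$ with integer weights, one can PAC-learn every concept over every example distribution in polynomial time.*

*Proof.* Add a constant gate if necessary to make the top fan-in $q$ odd. Then $f=\operatorname{sign}\sum_{i\le q}T_i$, where $T_i(x)=\operatorname{sign}(w_i\cdot x-b_i)$. The vectors $w_i$ are known, and only the thresholds $b_i$ depend on $f$. Since $f\cdot\sum_iT_i\ge1$ pointwise, under every $\rho$ some $T_i$ has correlation at least $1/q$ with $f$ (the discriminator argument of [HMP+93]).

The functions $\operatorname{sign}(w_i\cdot x-b)$, over all $i$ and $b$, form a class of VC dimension $O(\log 2q)$. The best one on a sample can be found by sorting. This gives a weak learner for every $f$ and $\rho$, so Schapire's equivalence of weak and strong PAC-learning [Sch90] applies. ∎
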